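\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\normal}{{\sf N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of Gaussian Universality for\\ Linear Regression with Linearly Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ridge regression in the proportional regime with design $X=AZB$, where $Z$ has i.i.d.\ entries and the deterministic matrices $A$ and $B$ describe temporal and spatial dependence. A theorem of Moniri and Hassani states that the estimation error is asymptotically unchanged when $Z$ is made Gaussian. We give a short, self-contained proof. One integration by parts in a $2\times2$ block matrix yields both this theorem and the fixed-point equation for the limit, with no Lindeberg exchange, truncation, complex analysis or free probability. The main idea is to rescale $A$ and $B$ in opposite directions until the two unknowns of the problem coincide, after which monotonicity in one real variable finishes the argument. The proof needs only a finite variance, and universality holds for completely arbitrary $A$ and $B$.
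\end{abstract}

\section{Introduction}
For independent samples, the error of ridge regression is known exactly in the limit where the dimension and the sample size grow together \cite{DW}. It is determined by the trace of the resolvent of the sample covariance matrix, and this trace can be computed by leaving out one sample at a time.

Dependence between the samples obstructs that computation. Moniri and Hassani \cite{MH} considered the design $X=AZB$ and proceeded in two stages. First they replaced the rows of $Z$ by Gaussian rows, controlling each replacement with a rank-two Woodbury formula and the Hanson--Wright inequality. This gave their \emph{Gaussian universality} theorem for sub-Gaussian entries. Then they evaluated the Gaussian limit with a $5\times5$ linear pencil and operator-valued free probability.

In this paper a single elementary argument replaces both stages. It compares the resolvent trace directly with a number determined by the singular values of $A$ and $B$, and the Gaussian law plays no special role. Apart from linear algebra and calculus, the only tool is the Efron--Stein inequality. The universality theorem in \cite{MH} is stated with no hypothesis on $A$ and $B$, and we prove it in that form. We also weaken sub-Gaussianity to finite variance, which costs nothing extra.

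\section{Preliminaries}
We use the model of \cite{MH}. One observes $X\in\R^{n\times d}$ and
\[
y=X\beta_\star+\ep,\qquad \ep\sim\normal(0,\sigma_\ep^2I_n),
\]
where $X$, $\beta_\star$ and $\ep$ are independent. The ridge estimator is
\[
\hat\beta:=\arg\min_{\beta\in\R^d}\ \frac1n\|y-X\beta\|_2^2+\lambda\|\beta\|_2^2=(X^\top X+\lambda nI_d)^{-1}X^\top y .
\]
Here $\lambda>0$ is fixed. Positivity is implicit in \cite{MH}: if $\lambda\le0$ and $d>n$, there is no unique minimizer.

\begin{condition}[Covariate Structure]\label{c:cov}
$X=AZB$, where $A\in\R^{n\times n}$ and $B\in\R^{d\times d}$ are deterministic, and the entries of $Z\in\R^{n\times d}$ are i.i.d.\ with a fixed law $\cD_z$.
\end{condition}

\begin{condition}[High-Dimensional Asymptotics]\label{c:dim}
$n,d\to\infty$ and $d/n\to\gamma\in(0,\infty)$.
\end{condition}

\begin{condition}[Random Coefficient]\label{c:coef}
$\beta_\star\sim\normal(0,\alpha^2I_d/d)$.
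\end{condition}

The quantity of interest is the estimation error $R(\hat\beta):=\|\hat\beta-\beta_\star\|_2^2$. We write $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. A scalar added to a matrix stands for that multiple of the identity.

\subsection{Related Work}
In random matrix theory, $X^\top X/n$ is called a separable sample covariance matrix. Zhang \cite{Zhang} found its limiting spectral distribution when the spectra of $A^\top A$ and $B^\top B$ converge; see also \cite{CH}. Thus the limit in Theorem~\ref{t:limit}, and universality under that extra assumption, go back to \cite{Zhang}. Recent work on regression with dependent designs treats debiased ridge estimators for Gaussian time series \cite{LT} and universality of the lasso \cite{MP}.

The simplest earlier route that we know is that of Wen, Pan, Wong, Guo and Chen \cite{Wen}, who work in a more general additive model. They assume that $A^\top A$ and $B^\top B$ have normalized trace one. They truncate the entries and both spectra, prove concentration, apply the entrywise Lindeberg principle \cite{Chatterjee,KM}, and then appeal to known results for Gaussian matrices. The Gaussian case can be treated by integration by parts and the Poincar\'e inequality, as in Hachem, Khorunzhiy, Loubaton, Najim and Pastur \cite{HKLNP}. Deitmar \cite{Deitmar} handles sums $\sum_rA_rZB_r$ with bounded factors, by a Gaussian computation, a stability theorem for the limiting equations, and a comparison step.

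All of these arguments restrict the size of $A$ and $B$. So does the proof in \cite{MH}, which uses $(A^\top A)_{ii}=O(1)$ and, implicitly, a bound on $B$. For bounded $A$ and $B$, entrywise exchange gives a short proof of universality. However, it does not identify the limit, and truncation does not extend it to all $A$ and $B$ (see Example~2).

Several of our ingredients are standard. The reduction to a resolvent trace follows \cite{DW,MH}. Block linearizations with an inverse covariance on the diagonal appear in \cite{KY}, and concentration by a rank bound appears in \cite{GL}. Lemma~\ref{l:ibp} is a version of the computation in \cite{HKLNP}, carried out with the approximate integration by parts of Khorunzhy, Khoruzhenko and Pastur \cite{KKP}. What we add is the balancing argument of Section~\ref{s:balance}, together with the inequality of Lemma~\ref{l:shift}. These replace both the truncation and the stability analysis. We have not found this argument, or a proof of universality that is uniform over all $A$ and $B$, in earlier work.

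\section{Main Results}
We first express the error through
\[
m_n(\lambda):=\frac1d\tr(S+\lambda)^{-1},\qquad S:=X^\top X/n .
\]
Given $X$, the vector $\hat\beta-\beta_\star=(S+\lambda)^{-1}(X^\top\ep/n-\lambda\beta_\star)$ is centered Gaussian with covariance
\[
\Sigma=\frac{\alpha^2\lambda^2}{d}(S+\lambda)^{-2}+\frac{\sigma_\ep^2}{n}S(S+\lambda)^{-2},
\qquad \|\Sigma\|\le\frac{\alpha^2}{d}+\frac{\sigma_\ep^2}{\lambda n}.
\]
Its squared norm has conditional mean $\tr\Sigma$ and conditional variance $2\tr\Sigma^2=O(1/n)$. By Chebyshev's inequality, $R(\hat\beta)-\bar{\mathcal B}-\bar{\mathcal V}\to0$ in probability, where the bias and the variance are
\begin{equation}\label{e:risk}
\bar{\mathcal B}=-\alpha^2\lambda^2m_n'(\lambda),\qquad
\bar{\mathcal V}=\sigma_\ep^2\,\frac dn\,\big(m_n(\lambda)+\lambda m_n'(\lambda)\big).
\end{equation}
Moreover $0\le m_n''(t)\le2/t^3$, so
\begin{equation}\label{e:diff}
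\Big|m_n'(\lambda)-\frac{m_n(\lambda+h)-m_n(\lambda)}{h}\Big|\le\frac{8|h|}{\lambda^3}
\qquad\text{for }0<|h|\le\lambda/2 .
\end{equation}
It therefore suffices to study $m_n(\lambda)$ at each fixed $\lambda>0$.

\subsection{Universality}
For sub-Gaussian $\cD_z$, the following is the main theorem of \cite{MH}.

\begin{theorem}[Gaussian Universality]\label{t:univ}
Assume Conditions~\ref{c:cov}--\ref{c:coef}, and let $\cD_z$ have finite variance. Let $G\in\R^{n\times d}$ be independent of $(\beta_\star,\ep)$, with i.i.d.\ Gaussian entries that match $\cD_z$ in mean and variance. Let $\tilde\beta$ be the ridge estimator computed from $\tilde X=AGB$ and $\tilde y=\tilde X\beta_\star+\ep$. Then, for every sequence of matrices $A$ and $B$,
\[
|R(\hat\beta)-R(\tilde\beta)|\to0\quad\text{in probability.}
\]
\end{theorem}

The matrices may be singular or arbitrarily large, and their spectra need not converge.

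\paragraph{Proof Sketch.}
After routine reductions, $\cD_z$ is standardized and $A,B$ are invertible. Put $W=Z/\sqrt n$, $P=(A^\top A)^{-1}$ and $Q=\lambda(BB^\top)^{-1}$. For a small $\eta>0$, let $U$ and $V$ be the diagonal blocks of
\[
\begin{bmatrix}P+\eta&W\\-W^\top&Q+\eta\end{bmatrix}^{-1},
\]
and let $u=\E\tr U/n$ and $v=\E\tr V/n$. This inverse has norm at most $1/\eta$ whatever $A$, $B$ and $Z$ are, so we can integrate by parts. The result is
\[
u\approx\tfrac1n\tr(P+\eta+v)^{-1},\qquad v\approx\tfrac1n\tr(Q+\eta+u)^{-1},\qquad
\tfrac dn\,(1-\lambda\E m_n)\approx uv,
\]
where the shift by $\eta$ contributes an error of at most $\eta(u+v)$ to the last relation. Now $m_n$ is unchanged when $(P,Q)$ is replaced by $(cP,Q/c)$, and we choose $c$ so that $u=v$. The first two relations become monotone equations in one variable. They determine $u$ up to $O(\eta)$, independently of $\cD_z$, and they show that $u$ is bounded, so the shift was harmless. The complete proof is in Appendix~\ref{a:univ}.

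\subsection{Precise Asymptotics}
For $m_n(\lambda)$ to have a limit we need an assumption on the spectra.

\begin{condition}[Empirical Spectral Distribution]\label{c:esd}
The empirical eigenvalue distributions of $A^\top A$ and $B^\top B$ converge weakly to probability measures $\mu_A$ and $\mu_B$ on $[0,\infty)$.
\end{condition}

For $t>0$ put $m_A(t):=\int(t+a)^{-1}d\mu_A(a)$, define $m_B$ likewise, and let
\[
\nu(t):=\gamma\big(1-t\,m_B(t)\big)=\gamma\int\frac{b}{b+t}\,d\mu_B(b).
\]

\begin{theorem}\label{t:limit}
Assume Conditions~\ref{c:cov}, \ref{c:dim} and \ref{c:esd}, and let $\cD_z$ have variance one. If neither $\mu_A$ nor $\mu_B$ equals $\delta_0$, then
\begin{equation}\label{e:fixed}
\lambda\,m_A\Big(\frac{\lambda}{\kappa\,\nu(\kappa)}\Big)-\kappa\,\nu(\kappa)\big(1-\nu(\kappa)\big)=0
\end{equation}
has exactly one solution $\kappa>0$, and $m_n(\lambda)\to\bar m(\lambda):=\kappa\,m_B(\kappa)/\lambda$ in probability. If one of the two measures equals $\delta_0$, then $m_n(\lambda)\to\bar m(\lambda):=1/\lambda$ in probability.
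\end{theorem}

With $\nu$ written out, \eqref{e:fixed} is the fixed-point equation of \cite{MH}. A variance other than one can be absorbed into $A$.

\paragraph{Proof Sketch.}
The proof of Theorem~\ref{t:univ} produces a deterministic approximation of $m_n(\lambda)$. After a change of variable, it is given by \eqref{e:fixed} with empirical measures in place of $\mu_A$ and $\mu_B$. That equation says that an increasing function of $\kappa$ equals one, so its root converges. The complete proof is in Appendix~\ref{a:limit}, which also proves the following consequence.

\begin{corollary}\label{c:risk}
Under the hypotheses of Theorem~\ref{t:limit} and Condition~\ref{c:coef}, the function $\bar m$ is differentiable and, in probability,
\[
\bar{\mathcal B}\to-\alpha^2\lambda^2\bar m'(\lambda),\qquad
\bar{\mathcal V}\to\gamma\sigma_\ep^2\big(\bar m(\lambda)+\lambda\bar m'(\lambda)\big).
\]
The error $R(\hat\beta)$ converges in probability to the sum of these limits.
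\end{corollary}

\section{Special Cases}
Here are two designs for which the absence of norm bounds matters.

\paragraph{Example 1 (Random walk).}
Let the $t$-th row of $X$ be the sum of the first $t$ rows of $Z$, and let $\cD_z$ have variance one. Then $B=I_d$, the matrix $A$ is the lower triangular matrix of ones, and $(A^\top A)_{ii}=n-i+1$. The inverse of $A^\top A$ differs in one entry from the tridiagonal Toeplitz matrix with rows $(-1,2,-1)$. Hence $\mu_A$ is the law of $(2-2\cos\theta)^{-1}$, with $\theta$ uniform on $[0,\pi]$. Using $\E(2-2\cos\theta+x)^{-1}=(x^2+4x)^{-1/2}$, equation \eqref{e:fixed} becomes
\[
\bar m=\gamma\,(\gamma\bar m+4)(1-\lambda\bar m)^2,\qquad 0<\bar m<1/\lambda .
\]

\paragraph{Example 2 (Many scales).}
Let $A$ have singular values $2,2^2,\dots,2^n$ and let $B$ have singular values $2^{-1},\dots,2^{-d}$, with arbitrary singular vectors. After any modifications of rank $o(n)$, the product $\|A\|\|B\|$ is still exponentially large. So rescaling and low-rank truncation do not lead back to bounded matrices. Theorem~\ref{t:univ} applies all the same.

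\section{Conclusions}
Universality and the limiting error for the design $AZB$ both follow from one integration by parts. The freedom to move a scalar from $A$ to $B$ reduces the usual pair of coupled equations to monotone equations in a single unknown. The same choice makes the argument uniform over all temporal and spatial covariances.

\appendix

\section{Proof of Theorem~\ref{t:univ}}\label{a:univ}
Until Section~\ref{s:together}, assume that $\cD_z$ has mean zero and variance one, and put $W=Z/\sqrt n$. Let $P\in\R^{n\times n}$ and $Q\in\R^{d\times d}$ be deterministic and positive definite. With $s_k$ the singular values of $P^{-1/2}WQ^{-1/2}$, define
\begin{equation}\label{e:N}
\begin{aligned}
N(P,Q):=\sum_k\frac{s_k^2}{1+s_k^2}
&=n-\tr\big[P(P+WQ^{-1}W^\top)^{-1}\big]\\
&=d-\tr\big[Q(Q+W^\top P^{-1}W)^{-1}\big].
\end{aligned}
\end{equation}
Note that $N(cP,Q/c)=N(P,Q)$ for all $c>0$.

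Fix $\eta\in(0,1]$. Block inversion gives
\[
H:=\begin{bmatrix}P+\eta&W\\-W^\top&Q+\eta\end{bmatrix},\qquad
H^{-1}=\begin{bmatrix}U&-T^\top\\T&V\end{bmatrix},
\]
where $T=(Q+\eta)^{-1}W^\top U$ and
\[
U=\big(P+\eta+W(Q+\eta)^{-1}W^\top\big)^{-1},\qquad
V=\big(Q+\eta+W^\top(P+\eta)^{-1}W\big)^{-1}.
\]
Since $x^\top Hx\ge\eta\|x\|_2^2$ for all $x$, the matrix $H^{-1}$ and its blocks have norm at most $1/\eta$. Below, $o(1)$ denotes a deterministic quantity that tends to zero for fixed $\eta$, \emph{uniformly in all the deterministic matrices involved}.

\subsection{Three Elementary Lemmas}

\begin{lemma}[Concentration]\label{l:rank}
Let $J(Y)=D+L^\top Y^\top\Gamma\,YL$, with deterministic matrices $L$, $\Gamma\succeq0$ and $D\succeq\theta I$, where $\theta>0$. A rank-one change of $Y$ changes $\tr J(Y)^{-1}$ by at most $2/\theta$. If $Y$ is random with $k$ independent rows, then $\Var\tr J(Y)^{-1}\le2k/\theta^2$.
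\end{lemma}

\begin{proof}
The change in $J$ has rank at most two, and hence so does the change in $J^{-1}$. The latter has norm at most $1/\theta$, because $0\preceq J^{-1}\preceq I/\theta$. This proves the first claim. The second follows by applying to the rows the Efron--Stein inequality \cite{Steele}: a square-integrable function $f$ of independent arguments satisfies $\Var f\le\frac12\sum_i\E(f-f^{(i)})^2$, where $f^{(i)}$ is obtained by resampling the $i$-th argument.
\end{proof}

\begin{lemma}[Cost of the shift]\label{l:shift}
For every $W$, we have $\;0\le N(P,Q)-N(P+\eta,Q+\eta)\le\eta\,(\tr U+\tr V)$.
\end{lemma}

\begin{proof}
Let $M=W^\top P^{-1}W$ and $J=Q+M$, so that $N(P,Q)=\tr(MJ^{-1})$. Then
\[
N(P,Q)-N(P,Q+\eta)=\eta\tr\big[MJ^{-1}(J+\eta)^{-1}\big].
\]
Since $0\preceq M\preceq J$ and $J^{-1}(J+\eta)^{-1}\succ0$, this lies between $0$ and $\eta\tr(J+\eta)^{-1}$. The upper bound is at most $\eta\tr V$, because $J+\eta\succeq V^{-1}$. The same computation in the first argument shows that $N(P,Q+\eta)-N(P+\eta,Q+\eta)$ lies between $0$ and $\eta\tr U$. Add the two estimates.
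\end{proof}

\begin{lemma}[Integration by parts]\label{l:ibp}
For deterministic $C$ with $\|C\|\le1/\eta$,
\begin{equation}\label{e:ibp}
\frac1n\E\tr\big[(I-(P+\eta)U)\,C\big]=\frac{\E\tr V}{n}\cdot\frac{\E\tr(UC)}{n}+o(1).
\end{equation}
The same holds with $(Q,V,U)$ in place of $(P,U,V)$.
\end{lemma}

\begin{proof}
The top left block of $HH^{-1}=I$ reads $I-(P+\eta)U=WT$. So the left side of \eqref{e:ibp} equals
\[
n^{-3/2}\sum_{i,j}\E\big[Z_{ij}(TC)_{ji}\big].
\]
Let $\partial$ be the derivative in $Z_{ij}$. Then $\partial H$ is a constant matrix of norm $n^{-1/2}$, and $\partial H^{-1}=-H^{-1}(\partial H)H^{-1}$. The bottom left block of this identity is $\partial T=n^{-1/2}(Ve_je_i^\top U-Te_ie_j^\top T)$, whence
\begin{equation}\label{e:der}
\partial(TC)_{ji}=n^{-1/2}\big(V_{jj}(UC)_{ii}-T_{ji}(TC)_{ji}\big).
\end{equation}

Condition on all entries except $z=Z_{ij}$, and write $(TC)_{ji}=f(z)$. From $\|H^{-1}\|\le1/\eta$ we get $|f'|\le\eta^{-3}n^{-1/2}$ and $|f''|\le2\eta^{-4}n^{-1}$. Therefore
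\[
|f'(z)-f'(0)|\le\Delta(z):=2\eta^{-4}n^{-1/2}\min\{1,|z|/\sqrt n\},\qquad
|f(z)-f(0)-zf'(0)|\le|z|\,\Delta(z).
\]
As $\E z=0$ and $\E z^2=1$, it follows that
\[
|\E[zf(z)]-\E f'(z)|\le\E[(1+z^2)\Delta(z)]=n^{-1/2}\,o(1),
\]
the last step by dominated convergence. Summing over the $nd$ entries and using \eqref{e:der}, we see that the left side of \eqref{e:ibp} is
\[
n^{-2}\,\E\big[\tr V\,\tr(UC)\big]-n^{-2}\,\E\tr(TCT^\top)+o(1).
\]
The second term is at most $d/(n^2\eta^3)$ in absolute value. In the first term, $|\tr(UC)|/n\le\eta^{-2}$, while $\Var(\tr V/n)\le2/(n\eta^2)$ by Lemma~\ref{l:rank}. So the expectation factorizes up to $o(1)$, which proves \eqref{e:ibp}. For the last assertion, exchange $P$ with $Q$ and $W$ with $W^\top$, keeping the normalization by $n$.
\end{proof}

\subsection{Balancing}\label{s:balance}
For $c>0$, consider the functions
\begin{equation}\label{e:pq}
x\mapsto x-\frac1n\tr(cP+x)^{-1}\qquad\text{and}\qquad x\mapsto x-\frac1n\tr(Q/c+x)^{-1}
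\end{equation}
on $[0,\infty)$. Both are negative at $0$ and have derivative at least $1$. Let $p(c)$ and $q(c)$ be their unique zeros. These are continuous in $c$. The function $p$ is strictly decreasing and tends to $0$ as $c\to\infty$, while $q$ is strictly increasing and tends to $0$ as $c\to0$. So their graphs cross at a unique point $c_\star$. Put
\[
\rho=\rho(P,Q):=p(c_\star)=q(c_\star).
\]
This number does not depend on $\cD_z$. It satisfies $\rho\le1$, because $\rho=\frac1n\tr(c_\star P+\rho)^{-1}\le1/\rho$. By monotonicity,
\begin{equation}\label{e:between}
\rho\text{ lies between }p(c)\text{ and }q(c)\text{ for every }c>0 .
\end{equation}

\begin{proposition}\label{p:main}
$\displaystyle\sup_{P,Q\succ0}\Big|\frac1n\E N(P,Q)-\rho(P,Q)^2\Big|\to0$.
\end{proposition}

\begin{proof}
Form $U$ and $V$ from the pair $(cP,Q/c)$. For each fixed $W$, the pair $(U,V)$ is continuous in $c$. It tends to $(I_n/\eta,0)$ as $c\to0$ and to $(0,I_d/\eta)$ as $c\to\infty$. By bounded convergence and the intermediate value theorem, there is a deterministic $c$ for which
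\[
\frac1n\E\tr U=\frac1n\E\tr V=:w .
\]
Fix this $c$ and put $r=w+\eta$. The lemmas apply to $(cP,Q/c)$, with errors that do not depend on $c$.

First take $C=I$ in Lemma~\ref{l:ibp}. By \eqref{e:N}, this gives $\frac1n\E N(cP+\eta,Q/c+\eta)=w^2+o(1)$. Since $N(cP,Q/c)=N(P,Q)$ and $w^2+2\eta w\le r^2$, Lemma~\ref{l:shift} yields
\begin{equation}\label{e:sandwich}
w^2-o(1)\le\frac1n\E N(P,Q)\le r^2+o(1).
\end{equation}

Next take $C=(cP+r)^{-1}$, which has norm at most $1/\eta$. By cyclicity of the trace,
\[
\frac1n\tr(cP+r)^{-1}=\frac1n\E\tr\big[(cP+\eta+w)\,UC\big]+o(1)=w+o(1).
\]
In the same way, $\frac1n\tr(Q/c+r)^{-1}=w+o(1)$. Thus both functions in \eqref{e:pq} take the value $\eta+o(1)$ at $x=r$. Their derivatives are at least $1$, so $p(c)$ and $q(c)$ are both within $\eta+o(1)$ of $r$. By \eqref{e:between}, so is $\rho$.

Hence $w$ and $r$ are both within $2\eta+o(1)$ of $\rho\le1$, and \eqref{e:sandwich} gives
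\[
\Big|\frac1n\E N(P,Q)-\rho^2\Big|\le8\eta+o(1).
\]
The left side does not involve $\eta$. Take the supremum over $P$ and $Q$, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

\subsection{Putting Everything Together}\label{s:together}
Now let $\cD_z$ be any law with finite variance, and let $\tilde m_n$ be the analogue of $m_n$ for $\tilde X$. If the variance is zero, then $X=\tilde X$ and there is nothing to prove. Otherwise, centering $Z$ is a rank-one change, which by Lemma~\ref{l:rank} moves $m_n(\lambda)$ by at most $2/(\lambda d)$. The same is true for $G$. Absorbing the standard deviation into $A$, we may thus assume mean zero and variance one when studying $m_n$ and $\tilde m_n$.

For invertible $A$ and $B$, set $P=(A^\top A)^{-1}$ and $Q=\lambda(BB^\top)^{-1}$. By polar decomposition, $X/\sqrt{\lambda n}$ has the same singular values as $P^{-1/2}WQ^{-1/2}$. So $\lambda m_n(\lambda)=1-N(P,Q)/d$, and Proposition~\ref{p:main} gives
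\begin{equation}\label{e:equiv}
\lambda\,\E m_n(\lambda)=1-\frac nd\,\rho(P,Q)^2+o(1).
\end{equation}
The same formula holds for $\tilde m_n$. Hence $\E m_n(\lambda)-\E\tilde m_n(\lambda)\to0$, uniformly over invertible $A$ and $B$. For fixed $n$, both expectations are continuous in $(A,B)$ by bounded convergence, so the convergence is uniform over all $A$ and $B$.

By Lemma~\ref{l:rank}, both $m_n(\lambda)$ and $\tilde m_n(\lambda)$ have variance at most $2n/(\lambda d)^2$. Therefore $m_n(\lambda)-\tilde m_n(\lambda)\to0$ in probability, for every $\lambda>0$. Applying \eqref{e:diff} to both functions, and letting first $n\to\infty$ and then $h\to0$, we get $m_n'(\lambda)-\tilde m_n'(\lambda)\to0$ in probability. The theorem now follows from \eqref{e:risk}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{t:limit}}\label{a:limit}
As in Section~\ref{s:together}, we may center $\cD_z$, and it is enough to find the limit of $\E m_n(\lambda)$. We may also assume that $A$ and $B$ are invertible. Indeed, for each $n$, a small enough perturbation achieves this and moves $\E m_n(\lambda)$ and every eigenvalue of $A^\top A$ and $B^\top B$ by at most $1/n$.

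Call these eigenvalues $a_i$ and $b_j$, and for $t>0$ define
\[
\nu_n(t):=\frac1n\sum_{j=1}^d\frac{b_j}{b_j+t},\qquad
\Psi_n(t):=\frac1n\sum_{i=1}^n\frac{a_i}{\lambda/t+a_i\,\nu_n(t)} .
\]
The function $\nu_n$ is decreasing and $\Psi_n$ is increasing. By Condition~\ref{c:esd}, $\nu_n\to\nu$ pointwise. Put $\kappa_n:=\lambda/(c_\star\rho)$. The equations $q(c_\star)=\rho$ and $p(c_\star)=\rho$ become
\begin{equation}\label{e:finite}
\rho^2=\nu_n(\kappa_n),\qquad\Psi_n(\kappa_n)=1 .
\end{equation}

\paragraph{The nondegenerate case.}
Suppose that neither measure is $\delta_0$. Then $\nu$ is positive and continuous, and it decreases to $0$. Hence
\[
\Psi(t):=\int\frac{a}{\lambda/t+a\,\nu(t)}\,d\mu_A(a)
\]
is continuous and strictly increasing, with $\Psi(0+)=0$ by dominated convergence and $\Psi(\infty)=\infty$ by monotone convergence. So $\Psi(\kappa)=1$ has exactly one positive solution. Writing $x=\lambda/(\kappa\nu(\kappa))$, we have $\Psi(\kappa)=(1-x\,m_A(x))/\nu(\kappa)$, so this equation is equivalent to \eqref{e:fixed}.

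For fixed $t$, the functions $a\mapsto a/(\lambda/t+a\nu_n(t))$ converge uniformly on $[0,\infty)$ to the integrand of $\Psi(t)$, which is bounded and continuous. Thus $\Psi_n\to\Psi$ pointwise. Monotonicity and \eqref{e:finite} give $\kappa_n\to\kappa$, and then $\rho^2\to\nu(\kappa)$. By \eqref{e:equiv},
\[
\lambda\,\E m_n(\lambda)\to1-\nu(\kappa)/\gamma=\kappa\,m_B(\kappa).
\]

\paragraph{The degenerate case.}
By \eqref{e:equiv}, we must show that $\rho\to0$. Suppose that $\rho^2\ge\delta>0$ along a subsequence, and take any $t>0$ with $\nu(t)<\delta$. The first equation in \eqref{e:finite} shows that eventually $\kappa_n\le t$. The second then gives, in the limit,
\[
1\le\int\frac{a}{\lambda/t+\delta a}\,d\mu_A(a).
\]
This is false if $\mu_A=\delta_0$. If $\mu_B=\delta_0$, then every $t>0$ is allowed, and it is false for small $t$. \hfill$\blacksquare$

\paragraph{Proof of Corollary~\ref{c:risk}.}
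By \eqref{e:diff} and Theorem~\ref{t:limit}, the difference quotients of $\bar m$ at $\lambda$ with small steps $h$ and $h'$ differ by at most $8(|h|+|h'|)/\lambda^3$. So $\bar m'(\lambda)$ exists. Letting $n\to\infty$ and then $h\to0$ in \eqref{e:diff} shows that $m_n'(\lambda)\to\bar m'(\lambda)$ in probability. Now apply \eqref{e:risk}. \hfill$\blacksquare$

\end{document}
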